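# On Hiding the Detection Latency of Silent Errors by Speculative Re-execution

Claude

*Autonomous unpublished manuscript*

## Abstract

Aupy, Benoit, Hérault, Robert, Vivien and Zaidouni showed that rollback recovery pays the detection latency of silent errors as extra downtime. Even with free checkpoints, its throughput is $1/(1+x)$, where $x$ is the mean latency divided by the mean time between errors. We determine how far this can be improved by strategies that re-execute work before any error is reported.

We assume Poisson errors and unlimited storage. Each error is reported, with its time of occurrence, after an independent real-time delay. States can be neither verified nor compared.

With free checkpoints and restarts, and $x\le1$, rollback is exactly optimal among all adaptive strategies, for every latency distribution. It remains optimal to first order when the costs and the latency are small. For all parameters, no strategy exceeds throughput $\ln(1+x)/x$. A branching strategy attains this bound asymptotically as $x\to\infty$, for fixed costs and latencies with bounded coefficient of variation. For Exponential latencies and fixed costs, the optimal throughput is
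$$\frac{\ln x-\sqrt{2B\ln x}+O(\ln\ln x)}{x},$$
where $B$ is the time for one checkpoint and one recovery, divided by the mean time between errors.

## 1 Introduction

Large parallel applications survive errors by saving their state and returning to it when something goes wrong. For errors that are noticed at once, the classical analyses of Young [2] and Daly [3] give the best interval between checkpoints. A silent error has a further cost: until it is detected, the platform keeps computing on corrupted data.

Lu, Zheng and Chien [4] modeled this delay as a random variable. Our starting point is the analysis of their model by Aupy et al. [1]. Let $\mu_e$ be the mean time between errors and $\mu_d$ the mean detection latency. Let $C$, $R$ and $D$ be the checkpoint time, recovery time and downtime. For Exponential distributions, Proposition 1 of [1] states that executing and checkpointing $w$ units of work takes expected time
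$$e^{R/\mu_e}\,(D+\mu_e+\mu_d)\,\big(e^{(w+C)/\mu_e}-1\big). \tag{1}$$
So the optimal period does not depend on $\mu_d$. Moreover, however cheap checkpoints become, the execution is slowed down by a factor at least $1+x$, where $x=\mu_d/\mu_e$.

That analysis concerns one execution, which is rolled back when an error is reported. A platform has other options. It can redo work that is likely to be corrupted, keep several competing executions, and let later reports decide among them. We ask how much of the factor $1+x$ such strategies can remove.

Our first contribution is that they remove none of it when $\mu_d\le\mu_e$. With free checkpoints and restarts, rollback is then exactly optimal, whatever the latency distribution (Proposition 2). The statement is false for constant latencies greater than $3\mu_e$. With arbitrary costs, we prove a lower bound on the waste that matches (1) to first order when $C,R,D,\mu_d\ll\mu_e$ (Proposition 3).

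Our second contribution is that long latencies can be hidden by a logarithmic factor, and by no more. The slowdown is always at least $x/\ln(1+x)$ (Proposition 4). A slowdown of $(1+o(1))\,x/\ln x$ is achievable when the costs are fixed multiples of $\mu_e$ and the latency has bounded coefficient of variation (Proposition 5). For Exponential latencies we also find the second term (Proposition 6). If $C+R>0$, attaining that term requires the successful execution to consist of runs of mean length asymptotic to
$$\sqrt{2(C+R)\,\mu_e\ln(\mu_d/\mu_e)}.$$
Unlike the period of [1], this length depends on the latency.

Section 2 defines the model and proves an inequality that every strategy obeys. Sections 3 and 4 treat short and long latencies. Section 5 gives numerical values, Section 6 reviews earlier work, and Section 7 lists what remains open.

## 2 Revisiting the detection latency model

From now on the time unit is $\mu_e$. Errors thus have rate 1, and the mean latency is $x$, with $0<x<\infty$.

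### 2.1 Errors and strategies

Errors occur according to a Poisson process. Each has its own latency, an independent copy of a random variable $X_d\ge0$. We write
$$\bar F(a)=\mathbb P(X_d>a),\qquad m(a)=\int_0^a\bar F(y)\,dy,\qquad m(\infty)=x.$$
An error $(s,X)$ occurs at time $s$ and is *latent* during $[s,s+X)$. At time $s+X$ it is *reported*, and the strategy learns $s$. This is our form of the assumption in [1] that the source of an error can be traced.

Two features of the model matter. First, latency elapses in real time, whatever the platform does meanwhile, as when a background diagnostic detects the errors. Second, reports are the only information about errors. As in the first model of [1], there is no verification, and in particular two states cannot be compared.

A strategy runs *threads*, subject to the following rules.

- A thread starts with a downtime $D$ and a recovery $R$, from any completed checkpoint or from the initial state. It then alternates work and checkpoints of duration $C$.
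- The platform serves at most one thread at a time. Threads can be suspended, resumed and abandoned for free, so the platform can be time-shared as finely as desired. Storage is unlimited.
- The platform is *busy* during recovery, work and checkpointing. An error at a busy time corrupts the running thread and everything later derived from it. Other errors are harmless.
- The action at time $t$ is determined by $\mathcal F_t$, the information given by a random seed and the reports received before $t$. Every bounded interval contains finitely many changes of action.

The *lineage* of a state is the set of busy times that led to it from the initial state. Its *depth* is the amount of work in its lineage. It is *clean* if no error occurred in its lineage.

Let $M(t)$ be the greatest depth of a clean checkpoint completed by time $t$. As in (1), a checkpoint counts even if it is not yet known to be clean. The *throughput* of a strategy is
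$$v=\limsup_{t\to\infty}\frac{\mathbb E M(t)}{t}.$$
Its *waste* is $1-v$ and its *slowdown* is $1/v$. Let $v^*$ be the supremum of $v$ over all strategies.

In the *ideal model*, $C=R=D=0$ and every state ever produced counts as a checkpoint.

We use two standard facts about the Poisson process $\Pi$ of errors [14].

**(P1)** Given $\mathcal F_t$, the errors latent at time $t$ form a Poisson process with the original intensity restricted to $\{(s,X):s\le t<s+X\}$. Their occurrence times have intensity $\bar F(t-s)\,ds$.

**(P2)** (Mecke's formula.) For every measurable $f\ge0$,
$$\mathbb E\sum_{e\in\Pi}f(e,\Pi)=\int_0^\infty\mathbb E f\big((s,X_d),\,\Pi\cup\{(s,X_d)\}\big)\,ds,$$
where $X_d$ is independent of $\Pi$.

### 2.2 Plain rollback, and a first way to beat it

*Plain rollback* runs one thread with periodic checkpoints. When an error in its lineage is reported, it restarts from the last checkpoint preceding that error.

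The derivation of (1) uses only the mean of $X_d$. In our model, a second error in the same period can only trigger the necessary rollback sooner. Hence
$$v^*\ge v_0:=\frac{\eta\,e^{-R}}{1+x+D},\qquad\text{where }\eta=\sup_{w>0}\frac{w}{e^{w+C}-1}. \tag{2}$$
In the ideal model, plain rollback alternates between a clean run of mean length 1 and the latency of the error that ends the run. Its throughput is exactly $1/(1+x)$.

**Example.** Take the ideal model with constant latency $x$. Start $n$ threads from a clean state, and serve them in round robin until each has had an error reported. The first report for a thread concerns its first error, so the deepest clean state is now known. Repeat from that state.

The gain in a round is the maximum of $n$ independent unit Exponentials, whose mean is $\gamma_n=1+\frac12+\dots+\frac1n$. As the time quantum tends to 0, the throughput tends to
$$\frac{\gamma_n}{n\gamma_n+x}. \tag{3}$$
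For $n=2$, this exceeds $1/(1+x)$ whenever $x>3$.

### 2.3 An inequality for all strategies

Fix a strategy and a horizon $t_0$. Let $A\subseteq[0,t_0]$ be the lineage of a checkpoint attaining $M=M(t_0)$, and let $|A|\ge M$ be its length. For $t\ge0$, define
$$H(t)=\int_{A\cap[0,t]}\bar F(t-s)\,ds.$$
By Fubini's theorem, for every $\Delta>0$,
$$\int_0^{t_0+\Delta}H(t)\,dt\ \ge\ m(\Delta)\,|A|. \tag{4}$$

A *segment* of $A$ is the part executed by one thread. It begins with a recovery and ends with a checkpoint. For $s\in A$, let $r(s)$ be the length of $A$ between $s$ and the next completion of a checkpoint, so that $r=0$ in the ideal model. Let $q(s)$ be the length of $A$ between $s$ and the end of its segment.

**Proposition 1.** *For every $s\le t_0$, every event $E\in\mathcal F_s$ and every $\delta\in(0,1]$,*
$$\mathbb E\big[\mathbf 1_E\,\mathbf 1_A(s)\,e^{H(s)+r(s)}\big]\le\mathbb P(E), \tag{5}$$
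$$\mathbb E\big[\mathbf 1_A(s)\,e^{H(s)+(1-\delta)q(s)}\big]\le1/\delta. \tag{6}$$

*Proof.* If the platform is busy at time $s$, let $A_s$ be the lineage of the running state. It is determined by $\mathcal F_s$. Put
$$U=\mathbf 1\{\text{the running state is clean}\}\,\exp\int_{A_s}\bar F(s-y)\,dy,$$
with $U=0$ if the platform is not busy. A clean state has no latent error in its lineage, so (P1) gives $\mathbb E[U\mid\mathcal F_s]\le1$. If $s\in A$, then $U=e^{H(s)}$.

Now condition on the seed and on all errors occurring before $s$, with their latencies. This determines $U$ and $\mathbf 1_E$. For $t\ge s$, let $o(t)$ be the busy time given during $[s,t]$ to the thread running at $s$, and put
$$Y_t=e^{o(t)}\,\mathbf 1\{\text{no error hits this thread during }[s,t]\}.$$
While the thread runs, $Y$ grows at rate $Y$ and jumps to 0 at rate 1. Otherwise it is constant. Hence $Y$ is a nonnegative martingale starting from 1.

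Stop $Y$ when the thread next completes a checkpoint, or at $t_0$ if that is earlier. The stopped value has mean 1, and it equals $e^{r(s)}$ if $s\in A$. This proves (5), and also (6) for $\delta=1$.

The maximal inequality gives $\mathbb P(\sup Y\ge z)\le1/z$. Thus, for $\delta<1$,
$$\mathbb E(\sup Y)^{1-\delta}\le1+\int_1^\infty z^{-1/(1-\delta)}\,dz=1/\delta.$$
Since $\sup Y\ge e^{q(s)}$ if $s\in A$, this proves (6). ∎

Informally, the strategy must spend $e^{H(s)}$ units of time for each unit that extends a clean state. The faster the successful lineage advances, the more of it is too recent to have been tested by reports, and the larger $H$ becomes.

## 3 Short latencies

### 3.1 Free checkpoints

**Proposition 2.** *In the ideal model, if $x\le1$, then $v^*=1/(1+x)$ for every latency distribution.*

*Proof.* Plain rollback attains this value. For the converse, fix a strategy and a horizon $t_0$. We may assume that the platform is idle after $t_0$.

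For a busy time $t$, let $d(t)$ be the depth of the running state. Call $t$ *clean* if no error occurred in $A_t$ before $t$. For clean $t$, let $\tau(t)$ be the first clean time with depth $d(t)$. We call $t$ *productive* if $\tau(t)=t$, and *redundant* if $\tau(t)<t$. A redundant time is *lost* if no error that occurred in $(\tau(t),t]$ is latent at $t$.

The clean times form finitely many intervals, on each of which $d$ has slope 1. Consequently, $M(t)$ is the amount of productive time in $[0,t]$.

An error is *leading* if it occurs at a productive time $s$, and its depth is then $d(s)=M(s)$. It is *overtaken* at time $t$ if $M(t)>d(s)$. Let $N(t)$ count the leading errors latent at $t$, and let $N^+(t)$ count those among them that are overtaken.

Whether $s$ is productive depends only on the seed and on errors occurring before $s$. Applying (P2) to the sum of $\min(X,\Delta)$ over the leading errors therefore gives
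$$\mathbb E\int_0^{t_0+\Delta}N(t)\,dt\ \ge\ m(\Delta)\,\mathbb E M(t_0). \tag{7}$$

*Step 1: accounting for time.* Almost surely, for almost every $t$,
$$\mathbf 1\{t\text{ productive}\}+\mathbf 1\{t\text{ lost}\}+N(t)-N^+(t)\le1. \tag{8}$$
Indeed, leading errors arrive at rate 1 per unit increase of $M$, so their depths are almost surely distinct. The difference $N(t)-N^+(t)$ counts latent leading errors of depth exactly $M(t)$, and is therefore 0 or 1. If it is 0, then (8) is clear.

Suppose it is 1, and let the error have occurred at $s$. We may discard the finitely many busy times $t$ whose depth equals that of a leading error. If $t$ is clean, we then have $d(t)<M(t)=d(s)$. The lineage of $s$ passed through depth $d(t)$, so $\tau(t)<s\le t$. Hence $t$ is neither productive nor lost, which proves (8).

*Step 2: what redundant work can gain.* We claim that
$$\mathbb E\int_0^\infty N^+(t)\,dt\ \le\ \mathbb E\int_{t\text{ redundant}}\big(x-m(t-\tau(t))\big)\,dt. \tag{9}$$
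Fix the seed and a configuration $\Pi$. For a productive time $s$, let $\rho(s)$ be the next clean time with depth $d(s)$, or $\infty$ if there is none. Discard the finitely many $s$ whose depth is one at which an action begins or ends.

Add an error $e=(s,X)$ to $\Pi$. Until time $s+X$, the strategy acts exactly as it does without $e$. Suppose that $e$ is overtaken at a time $t<s+X$. Then some lineage contained in $[0,t]$ is longer than $d(s)$ and avoids both $e$ and the errors of $\Pi$. It passes through depth $d(s)$ at a time $t'\ne s$ that is clean under $\Pi$. Since $s$ is productive, $t'>s$, and so $t\ge t'\ge\rho(s)$.

Thus $e$ is both latent and overtaken for a time at most $(s+X-\rho(s))^+$. The mean of this quantity over $X$ is $x-m(\rho(s)-s)$. By (P2), the left side of (9) is at most
$$\mathbb E\int_{s\text{ productive}}\big(x-m(\rho(s)-s)\big)\,ds.$$
The integrand vanishes where $\rho=\infty$. Elsewhere, $\rho$ is a piecewise translation into the redundant times, with $\tau(\rho(s))=s$. Substituting $t=\rho(s)$ gives (9).

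*Step 3: what redundant work must lose.* For every $t$,
$$\mathbb P(t\text{ lost})\ \ge\ \mathbb E\big[\mathbf 1\{t\text{ redundant}\}\,e^{-m(t-\tau(t))}\big]. \tag{10}$$
To see this, condition on $\mathcal F_t$ and suppose that $t$ is busy. This fixes $A_t$ and the earlier busy times $s_1<\dots<s_k$ with depth $d(t)$. The event that $t$ is clean and $\tau(t)=s_i$ now depends only on the latent errors in $[0,s_i]\cup A_t$.

By (P1), the number of latent errors in $(s_i,t]\setminus A_t$ is independent of that event, and is Poisson with mean at most $m(t-s_i)$. If the event holds and this number is zero, then $t$ is lost. Summing over $i$ gives (10).

*Step 4: conclusion.* Integrate (8) over $[0,t_0+\Delta]$ and use (7), (9) and (10). With $m_t=m(t-\tau(t))$, we obtain
$$(1+m(\Delta))\,\mathbb E M(t_0)\ \le\ t_0+\Delta+\mathbb E\int_{t\text{ redundant}}\big(x-m_t-e^{-m_t}\big)\,dt.$$
Since $m_t+e^{-m_t}\ge1\ge x$, the last term is nonpositive. Divide by $t_0$, let $t_0\to\infty$, and then let $\Delta\to\infty$. ∎

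The threshold has a simple reading. Redoing one unit of work of age $a$ hides at most $x-m(a)$ units of expected latency. With probability at least $e^{-m(a)}$, it also uses a unit of time during which no latent error was holding up progress. When $x\le1$, the loss covers the gain at every age.

### 3.2 Arbitrary costs

**Proposition 3.** *For all $C,R,D\ge0$ and every latency distribution,*
$$\frac1{v^*}\ \ge\ 1+\frac{1/\eta-1+D+R+x}{1+x}. \tag{11}$$
*As $C,R,D,x\to0$, the optimal waste is $(1+o(1))(\sqrt{2C}+D+R+x)$, and plain rollback attains it up to a factor $1+o(1)$.*

*Proof.* We use the notation of Section 2.3. Let $J$ be the number of threads that complete their recovery by time $t_0$. After its recovery, a thread runs for expected time at most 1 before an error hits it. Hence $\mathbb E M\le\mathbb E J$. The expected time spent on work and checkpoints is therefore at most $t_0-(D+R)\,\mathbb E M$.

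Let $A'$ be $A$ without its recoveries. Apply (5) to the event that the platform is working or checkpointing at time $s$, and integrate over $s$. Since $e^{H+r}\ge e^r+H$,
$$t_0-(D+R)\,\mathbb E M\ \ge\ \mathbb E\int_{A'}e^{r(s)}\,ds+\mathbb E\int_{A'}H(s)\,ds.$$

The set $A'$ consists of pieces of work $w_i$, each followed by a checkpoint, with $\sum_i w_i=M$. So the first integral equals $\sum_i(e^{w_i+C}-1)$, which is at least $M/\eta$.

For $0\le a\le\Delta$, both $A'$ and $A'+a$ lie in $[0,t_0+\Delta]$ and have length at least $M$. So the second integral is at least
$$\int_0^\Delta\bar F(a)\,|A'\cap(A'+a)|\,da\ \ge\ m(\Delta)\,(2M-t_0-\Delta).$$
Divide by $t_0$, let $t_0\to\infty$, and then let $\Delta\to\infty$. We get $v\,(1/\eta+D+R+2x)\le1+x$, which gives (11).

As the parameters tend to 0, (2) gives $1/v_0-1=(1+o(1))(1/\eta-1+D+R+x)$. Finally, a Taylor expansion in the definition of $\eta$ gives $1/\eta-1=(1+o(1))\sqrt{2C}$. ∎

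## 4 Long latencies

### 4.1 A limit for arbitrary distributions

**Proposition 4.** *For every latency distribution, with arbitrary costs or in the ideal model,*
$$v^*\le\frac{\ln(1+x)}{x}.$$

*Proof.* Fix $t$, and for $s\le t$ put $g(s)=\int_{A\cap[0,s]}\bar F(t-y)\,dy$. Then $g(0)=0$ and $g(t)=H(t)$. Since $\bar F$ is nonincreasing, $g(s)\le H(s)$. Hence
$$e^{H(t)}-1=\int_0^tg'(s)\,e^{g(s)}\,ds\ \le\ \int_0^t\bar F(t-s)\,\mathbf 1_A(s)\,e^{H(s)}\,ds.$$
By (6) with $\delta=1$, the right side has expectation at most $x$. Jensen's inequality gives $\mathbb E H(t)\le\ln(1+x)$ for all $t$. Together with (4), this yields
$$m(\Delta)\,\mathbb E M\le(t_0+\Delta)\ln(1+x).$$
We conclude by dividing by $t_0$ and letting $t_0$, then $\Delta$, tend to infinity. ∎

### 4.2 A branching strategy

The example of Section 2.2 repeatedly stops to wait for reports. With random latencies, waiting for the last relevant report can take many times $x$. The next strategy therefore keeps advancing while reports arrive. It branches just enough to keep the expected number of clean states constant, and it uses the reports to prune corrupted states.

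Write $B=C+R$ and $\ell=\ln x$.

**Proposition 5.** *Fix $C,R,D\ge0$ and $\kappa\ge1$. As $x\to\infty$, uniformly over latency distributions with $\mathbb E X_d^2\le\kappa x^2$,*
$$x\,v^*\ \ge\ \ell-\tfrac32\sqrt{2B\ell}-13\ln\ell-O(1).$$
*Hence $v^*=(1+o(1))\ln x/x$. For Exponential latencies, the factor $\frac32$ can be replaced by 1.*

*Proof.* Let $x$ be large. We choose a number $h\in[\ell/2,\ell]$ below, and set
$$b=\big\lceil e^{1+\sqrt{2B\ell}}\big\rceil,\qquad T=\ln b,\qquad\theta=\frac{Tx}{h},\qquad\beta=\frac{x}{2\ell},$$
$$K=\lceil\ell^5/T\rceil,\qquad n_0=\lceil K\ell\rceil,\qquad\Delta=x\ell^3.$$
Then $1\le T-\sqrt{2B\ell}\le2$ and $T>B$. Also $\beta\le\theta/2$, $KT\le2\ell^5$ and $K\theta\ge x\ell^4$.

*The strategy.* An *attempt* is a thread made of a downtime, a recovery, $T-B$ units of work and a checkpoint. It is exposed to errors for time $T$, so it is error-free with probability $1/b$.

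An *epoch* starts from a checkpoint called its *base*, and builds a forest of checkpoints. Level 0 consists of $n_0$ references to the base. A checkpoint of the forest is *live* if no error has been reported in the attempts of this epoch that led to it. The epoch proceeds as follows.

1. It has $K$ steps, each of duration $\theta$. At the start of step $i$, schedule $b$ attempts from every live checkpoint of level $i-1$. Their checkpoints form level $i$.
2. If these attempts need total time at most $\beta$, run them consecutively and idle for the rest of the step. Otherwise, declare an *overflow* and idle for the rest of the epoch.
3. After step $K$, idle for time $\Delta$. If there was no overflow and level $K$ has a live checkpoint, select the first one.

The strategy keeps a stack, which initially holds the initial state. Each epoch uses the top of the stack as its base, and pushes the checkpoint it selects, if any. When a report shows that entries of the stack are corrupted, they are popped and a new epoch starts at once.

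Consider an epoch with a clean base. It is never interrupted. We may generate its errors by giving each potential attempt of the complete $b$-ary forest an independent Poisson process on $[0,T]$, with independent latencies. This has the correct distribution, because executed attempts occupy disjoint intervals whose starting times depend only on the past. The epoch can fail in three ways.

*Extinction.* Let $Z_i$ count the potential attempts of level $i$ that are error-free together with all their ancestors. This is a branching process with $Z_0=n_0$ and offspring distribution $\mathrm{Bin}(b,1/b)$. Thus $\mathbb E Z_K=n_0$ and $\operatorname{Var}Z_K\le n_0K$. By Chebyshev's inequality,
$$\mathbb P(Z_K=0)\le K/n_0\le1/\ell.$$
If $Z_K>0$ and there is no overflow, some checkpoint is selected, since clean checkpoints remain live.

*Overflow.* At the start of step $i$, errors from step $i-j$ have age greater than $j\theta-\beta$. So a live checkpoint of level $i-1$ has the following property: for each $1\le j<i$, the attempt of step $i-j$ leading to it contains no error with latency at most $j\theta-\beta$. The expected number of potential checkpoints with this property is
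$$n_0\prod_{j=1}^{i-1}b\,e^{-T(1-\bar F(j\theta-\beta))}\ \le\ n_0e^{G},\qquad\text{where }G=T\sum_{j\ge1}\bar F(j\theta-\beta).$$
By Markov's inequality and a union bound over the steps, the probability of overflow is at most
$$\frac{K\,n_0e^G\,b\,(T+D)}{\beta}=O\!\left(\frac{\ell^{12}\,e^{G+T}}{x}\right). \tag{12}$$

For any distribution, comparing the sum with an integral gives $G\le T(x+\beta)/\theta\le h+1$. We then choose $h=\ell-13\ln\ell-T$.

For the Exponential distribution, use $e^y-1\ge ye^{y/2}$ and $T^2=O(\ell)$ to get
$$G=\frac{T\,e^{1/(2\ell)}}{e^{T/h}-1}\ \le\ h\,e^{1/(2\ell)-T/(2h)}=h-\frac T2+O(1).$$
In this case we choose $h=\ell-13\ln\ell-T/2$.

With either choice, $G+T\le\ell-13\ln\ell+O(1)$, so (12) is $O(1/\ell)$.

*Wrong selection.* The selection depends only on reports. Within the epoch, the selected lineage has length $KT$, contains no reported error, and ended at least $\Delta$ time units earlier. We also have $\bar F(a)\le\kappa x^2/a^2$. By (P1), the probability that this lineage contains a latent error is at most
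$$KT\,\bar F(\Delta)=O(1/\ell).$$
Also by (P1), the expected sum of the remaining latencies of such errors is at most
$$KT\int_\Delta^\infty\bar F(a)\,da=O(x\ell^2). \tag{13}$$

*Throughput.* Start a *cycle* whenever an epoch starts from a clean base. If this epoch pushes a corrupted checkpoint, the cycle ends at the first report of an error in that checkpoint's lineage, whatever happens in between. Otherwise the cycle ends with the epoch.

The duration and gain of a cycle depend only on the errors occurring in its first epoch and on their latencies. These pairs are therefore independent and identically distributed. By (13), the mean duration is at most
$$K\theta+\Delta+O(x\ell^2)=K\theta\,(1+O(1/\ell)).$$
With probability $1-O(1/\ell)$, the cycle advances the clean base by $K(T-B)$. The renewal-reward theorem gives
$$x\,v\ \ge\ \frac{x(T-B)}{\theta}\,\big(1-O(1/\ell)\big)\ \ge\ h-\frac{hB}{T}-O(1).$$
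Since $hB/T\le\frac12\sqrt{2B\ell}$, the two choices of $h$ give the two stated bounds. The asymptotic equality follows from Proposition 4. ∎

### 4.3 Exponential distributions

For Exponential latencies, the square-root loss in Proposition 5 is unavoidable, and it determines how often a strategy should branch.

Let $n$ be the number of segments of $A$. By the *mean segment length* $\bar T$ of a strategy, we mean any limit point of $\mathbb E|A|/\mathbb E n$ along horizons $t_0\to\infty$ for which $\mathbb E M(t_0)/t_0\to v$.

**Proposition 6.** *Let the latency be Exponential.*

*(i) For all $x$ and all costs, $v^*\le\mathbb L(x)/x$, where the Lambert function is defined by $\mathbb L(x)e^{\mathbb L(x)}=x$.*

*(ii) For fixed $C,R,D$, as $x\to\infty$,*
$$v^*=\frac{\ell-\sqrt{2B\ell}+O(\ln\ell)}{x}.$$
*If $B=0$, then more precisely $v^*=(\ell-\Theta(\ln\ell))/x$.*

*(iii) In the setting of (ii), if $B>0$, any family of strategies with $xv\ge\ell-\sqrt{2B\ell}-o(\sqrt\ell)$ has $\bar T=(1+o(1))\sqrt{2B\ell}$.*

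*Proof.* Here $H'=\mathbf 1_A-H/x$ almost everywhere, and $H$ vanishes at 0 and at infinity. Multiply by $H$ and integrate. Using the Cauchy–Schwarz inequality and (4), we get
$$\int_AH=\frac1x\int_0^\infty H^2\ \ge\ \frac{m(\Delta)^2\,|A|^2}{x\,(t_0+\Delta)}. \tag{14}$$

Assume $v>0$ and let $a=\mathbb E|A|$. Integrating (6) over $[0,t_0]$ and applying Jensen's inequality gives
$$\frac1a\,\mathbb E\int_AH+\frac{1-\delta}{a}\,\mathbb E\int_Aq\ \le\ \ln\frac{t_0}{\delta a}. \tag{15}$$
Take horizons along which $\mathbb E M/t_0\to v$ and $a/t_0\to u$, where $u\in[v,1]$. By (14), and since $\Delta$ is arbitrary, the first term of (15) has lower limit at least $xu$.

With $\delta=1$, we obtain $xu\le\ln(1/u)$, that is, $xu\le\mathbb L(x)$. This proves (i). As $\mathbb L(x)=\ell-\ln\ell+o(1)$, Proposition 5 then gives (ii) for $B=0$.

Now let $B>0$, and let the segments have lengths $T_1,\dots,T_n$. Each contains a recovery and a checkpoint, so $M\le|A|-nB$. By Cauchy–Schwarz,
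$$\mathbb E\int_Aq=\frac12\,\mathbb E\sum_iT_i^2\ \ge\ \frac{a^2}{2\,\mathbb E n}.$$
Choose the horizons so that also $a/\mathbb E n\to\bar T$. In the limit,
$$xu+(1-\delta)\frac{\bar T}{2}\le\ln\frac1{\delta u},\qquad v\le u\Big(1-\frac B{\bar T}\Big). \tag{16}$$

If $xu\le\ell/2$, then for large $x$ the upper bound in (ii) holds and the hypothesis of (iii) fails. Otherwise, take $\delta=1/\ell$, so that $\ln(1/(\delta u))\le\ell+1$. The first inequality in (16) gives $(1-\delta)\bar T/2\le\ell/2+1$, hence $\delta\bar T/2\le1$ once $\ell\ge4$. It follows that $xu\le\ell+2-\bar T/2$. The second inequality in (16) then gives
$$xv\ \le\ \ell-\Big(\frac{\bar T}{2}+\frac{B\ell}{\bar T}\Big)+2+\frac B2.$$
The expression in parentheses is at least $\sqrt{2B\ell}$. With Proposition 5, this proves (ii). The same expression is $(1+o(1))\sqrt{2B\ell}$ only if $\bar T=(1+o(1))\sqrt{2B\ell}$, which proves (iii). ∎

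The trade-off resembles Young's. Short segments spend a fraction $B/\bar T$ of their time on recoveries and checkpoints. Long segments need exponentially many attempts. However, extra attempts enter the throughput only through a logarithm, so they cost a fraction $\bar T/(2\ell)$, in place of Young's $\bar T/2$.

## 5 Evaluation

### 5.1 Short latencies

We first use the two scenarios of [1, Section 4.1], where $\mu_e=8.76$ hours, $\mu_d=\mu_e/30$ and $D=0$. Storage is unlimited here. The table compares the waste given by (2) with the lower bound given by (11).

| $C=R$ | Waste $1-v_0$ | Lower bound for all strategies |
|---|---|---|
| 600 s | 22.39% | 21.06% |
| 60 s | 9.25% | 8.78% |

No amount of speculation can save more than 1.4 percentage points in the first scenario, or 0.5 in the second.

### 5.2 Long latencies

The constants of Proposition 5 are not optimized, and that strategy serves only to establish the asymptotics. For moderate $x$, the simple strategy (3) already gives a substantial gain. The next table shows slowdowns in the ideal model with constant latency.

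| $x$ | Plain rollback | Strategy (3), best $n$ | Lower bound of Proposition 4 |
|---|---|---|---|
| 10 | 11 | 8.5 ($n=3$) | 4.1 |
| 100 | 101 | 44.1 ($n=11$) | 21.6 |
| 1000 | 1001 | 272.3 ($n=49$) | 144.7 |

The results also limit scalability. Consider a perfectly parallel application on $p$ processors, in the ideal model, with $\mu_e=\mu_{\mathrm{ind}}/p$. Let the latency distribution be fixed and have finite variance. With plain rollback, the speedup $pv$ stays below $\mu_{\mathrm{ind}}/\mu_d$ for all $p$. By Propositions 4 and 5, the optimal speedup is asymptotic to $(\mu_{\mathrm{ind}}/\mu_d)\ln p$.

## 6 Related work

### 6.1 Checkpointing and error detection

The closest work is [1], which corrected the period proposed in [4] and supplies our baseline (1). Extensions of the Young/Daly formula are surveyed in [5]. Saxena et al. [6] reconsider the checkpoint interval when detection is slow, as with periodic diagnostics. Lin and Shin [7] choose where to roll back when checkpoints may be contaminated. The latency analyses in [1, 4, 6] all follow a single execution. We know of no earlier bound in this model that covers strategies with competing executions.

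The second model of [1] adds verifications, and Benoit, Raina and Robert [8] optimize more general patterns for it. Group replication [9] runs several instances of an application against fail-stop failures. Replication against silent errors [10] detects them by comparing replicas. Verification and comparison provide information that our model excludes, so our bounds do not apply when either is available.

### 6.2 Speculation

Executing several possible futures under a resource limit is an established idea, as in the disjoint eager execution of Uht and Sindagi [11]. Logarithmic returns are also known. For speculative decoding with independent, identically distributed token distributions, Pankratov and Alistarh [12] use branching random walks to show that a draft tree of size $P$ yields $O(\log P)$ accepted tokens in expectation. In their setting, all uncertainty is resolved at the end of each round. Here reports arrive individually, possibly out of order, while the tree continues to grow.

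The factor $e^{-H}$ has a counterpart in Haigh's analysis of Muller's ratchet [13], where the number of mutations per individual is Poisson at equilibrium and the mutation-free class can be lost. That analogy guided Section 4.2. The probabilistic tools we use are standard.

## 7 Conclusion

We have bounded what speculation can gain over the protocol of [1], for Poisson errors with independent real-time latencies, unlimited storage and no verification. In the ideal model it gains nothing when $\mu_d\le\mu_e$. With small costs and latency, it gains nothing to first order. For long latencies with bounded coefficient of variation and fixed costs, the optimal slowdown is asymptotic to $x/\ln x$. For Exponential latencies we have also determined the second term and the corresponding segment length.

Three questions remain open. The largest constant that can replace 1 in Proposition 2 lies between 1 and 3, and we do not know its value. With positive costs and short latencies, we have not proved that a single execution is exactly optimal. Finally, our construction relies on reports arriving while the affected state is not running. A model in which latency elapses only during execution of that state would need a separate analysis.

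## References

[1] G. Aupy, A. Benoit, T. Hérault, Y. Robert, F. Vivien, D. Zaidouni. On the combination of silent error detection and checkpointing. *PRDC*, 2013. arXiv:1310.8486.

[2] J. W. Young. A first order approximation to the optimum checkpoint interval. *Communications of the ACM* 17, 1974.

[3] J. T. Daly. A higher order estimate of the optimum checkpoint interval for restart dumps. *Future Generation Computer Systems* 22, 2006.

[4] G. Lu, Z. Zheng, A. A. Chien. When is multi-version checkpointing needed? *FTXS*, 2013.

[5] A. Benoit, Y. Du, T. Hérault, L. Marchal, G. Pallez, L. Perotin, Y. Robert, H. Sun, F. Vivien. Checkpointing à la Young/Daly: an overview. *IC3*, 2022.

[6] N. R. Saxena, S. Hukerikar, M. Blaz, S. Raj. Optimal checkpoint interval with availability as an objective function. arXiv:2410.18124, 2024.

[7] T.-H. Lin, K. G. Shin. Damage assessment for optimal rollback recovery. *IEEE Transactions on Computers* 47(5), 1998.

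[8] A. Benoit, S. K. Raina, Y. Robert. Efficient checkpoint/verification patterns for silent error detection. Technical report UT-EECS-14-729, University of Tennessee, 2014.

[9] M. Bougeret, H. Casanova, Y. Robert, F. Vivien, D. Zaidouni. Using group replication for resilience on exascale systems. *International Journal of High Performance Computing Applications* 28, 2014.

[10] A. Benoit, A. Cavelan, F. Cappello, P. Raghavan, Y. Robert, H. Sun. Coping with silent and fail-stop errors at scale by combining replication and checkpointing. *Journal of Parallel and Distributed Computing* 122, 2018.

[11] A. K. Uht, V. Sindagi. Disjoint eager execution: an optimal form of speculative execution. *MICRO-28*, 1995.

[12] S. Pankratov, D. Alistarh. Speculative decoding speed-of-light: optimal lower bounds via branching random walks. arXiv:2512.11718, 2025.

[13] J. Haigh. The accumulation of deleterious genes in a population: Muller's ratchet. *Theoretical Population Biology* 14, 1978.

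[14] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
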